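# Three States Make Nonlinear Temporal Difference Learning Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear function approximation, off-policy temporal-difference (TD) learning can be stabilized without moving its fixed point. Whether this can be done efficiently for nonlinear approximators has remained open. We answer the question for every finite Markov decision process (MDP). Suppose that there are at least three states, that the discount factor is positive, and that the target chain is not reversible with respect to the sampling distribution. Then finding an $\varepsilon$-approximate TD fixed point of a smooth approximator with $n$ parameters takes $(1/\varepsilon)^{\Theta(n)}$ evaluations in the worst case. The lower bound applies to every randomized algorithm, even if the MDP is known and its value function is representable. For all other MDPs, $\mathrm{poly}(1/\varepsilon)$ evaluations suffice in every dimension. We also locate the accuracy at which hardness begins, and show that the problem is PPAD-complete for an explicit softplus model.

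## 1 Introduction

Much of deep reinforcement learning (Mnih et al., 2015) rests on TD-learning (Sutton, 1988) with a nonlinear approximator. Its theory is far weaker than that of supervised learning. For a smooth regression model, gradient descent reaches an approximate stationary point in a number of steps independent of the number of parameters. The counterpart of a stationary point is a *TD fixed point*, where the expected TD update vanishes, and TD-learning need not find one. It can diverge off-policy with linear features (Baird, 1995) and on-policy with a nonlinear approximator (Tsitsiklis and Van Roy, 1997).

In the linear case, a better algorithm removes the difficulty. GTD2 and TDC (Sutton et al., 2009) converge off-policy to the TD fixed point. Lim and Lee (2023) showed that such methods can be obtained by designing a feedback controller for an O.D.E., and proposed extending their framework to nonlinear approximators. Brandfonbrener and Bruna (2020) describe the wider goal: guarantees for nonlinear TD-learning comparable to those for nonconvex optimization.

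We prove that no efficient extension exists for general smooth approximators. Our contributions are as follows.

- **A lower bound for all algorithms.** Let $\Delta$ be the norm of the skew-symmetric part of $D^\mu(I-\gamma P^\pi)$, and let $\kappa$ be the condition number of this matrix. On every MDP with at least three states, accuracy $\varepsilon\le c\Delta/\kappa^2$ requires $(c\Delta/\kappa^2\varepsilon)^{\Omega(n)}$ evaluations (Theorem 3.1).
- **A complete classification.** A polynomial bound holds exactly when $\Delta=0$ or there are at most two states. On every MDP, accuracy $2\Delta$ is attainable at a cost independent of $n$ whenever $\Delta>0$. Thus the onset of hardness is determined up to a factor $O(\kappa^2)$ (Lemma 3.4 and Theorem 3.2).
- **Hardness for a standard model.** If the MDP is the input, finding a TD fixed point of one softplus, SiLU or GELU unit is PPAD-complete, even on-policy (Theorem 3.3).

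We close the introduction with the nearest earlier work. Nonlinear GTD2 and TDC (Maei et al., 2009; Wang et al., 2021) reach stationary points of the mean squared projected Bellman error (MSPBE), which need not be TD fixed points. Cai et al. (2019) prove convergence for nearly linear wide networks. Ollivier (2018) observed that TD-learning is gradient descent on reversible chains, which gives the case $\Delta=0$. Brandfonbrener and Bruna (2020) measure irreversibility by the same skew-symmetric matrix and extend the divergence example of Tsitsiklis and Van Roy. These divergence results concern one algorithm and leave open that another could succeed.

Hiding a fixed point at the end of a long path is an idea of Hirsch et al. (1989), developed for the Euclidean norm by Rubinstein (2016). Hardness is also known for min-max optimization (Daskalakis et al., 2021; Bernasconi et al., 2026) and performative prediction (Anagnostides et al., 2026). Those constructions do not apply directly here. On three states, the TD update is a prescribed combination of three gradients, and the skew-symmetric part of its Jacobian has rank at most two, however large $n$ is. Our main step is to build a hard instance within this restriction.

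## 2 Preliminaries

Norms are Euclidean or spectral. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Markov decision process

Consider a finite MDP with $N$ states, discount factor $\gamma\in[0,1)$, target policy $\pi$ and behavior policy $\mu$. Let $P^\pi$ and $R^\pi$ be the transition matrix and expected rewards under $\pi$, so that $v^\pi=(I-\gamma P^\pi)^{-1}R^\pi$. States are sampled from a positive distribution $d^\mu$, and $D^\mu=\mathrm{diag}(d^\mu)$. Define

$$
M=D^\mu(I-\gamma P^\pi),\qquad K=\tfrac12(M-M^\top),\qquad \Delta=\|K\|,\qquad \kappa=\|M\|\,\|M^{-1}\|.
$$

The matrix $M$ is invertible, $\|M\|\le2$ and $\Delta\le1$. For $\gamma>0$, we have $\Delta=0$ exactly when

$$
d^\mu(s)P^\pi(s,s')=d^\mu(s')P^\pi(s',s)\quad\text{for all }s,s'.
$$

This forces $d^\mu$ to be stationary for $P^\pi$. Hence any off-policy shift in the state distribution gives $\Delta>0$, as does any irreversible on-policy chain.

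### 2.2 Nonlinear temporal difference learning

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, and let $\Pi$ be the projection onto it. An approximator is a map $V:\mathbb B\to\mathbb R^N$ with Jacobian $J$ and error $e=V-v^\pi$. The class $\mathcal V_n$ consists of those with

$$
\|e\|\le1,\qquad \|J\|\le1,\qquad J\text{ 1-Lipschitz}.
$$

The expected importance-weighted TD update is

$$
F(\xi)=J(\xi)^\top D^\mu\big(R^\pi+\gamma P^\pi V(\xi)-V(\xi)\big)=-J(\xi)^\top Me(\xi). \tag{1}
$$

**Definition 2.1.** A point $\xi\in\mathbb B$ is an *$\varepsilon$-TD fixed point* if its residual $\|\Pi(\xi+F(\xi))-\xi\|$ is at most $\varepsilon$.

By Brouwer's theorem, an exact fixed point always exists. In our hard instances the update points inward near the boundary, so all fixed points are zeros of $F$.

Equation (1) can also be written as

$$
-\langle F,d\xi\rangle=\langle Me,de\rangle. \tag{2}
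$$

The MDP therefore fixes a differential form on the space of value errors, and the approximator only chooses how to pull it back.

### 2.3 Query model

An algorithm knows the MDP and has unlimited memory and computation. A query at $\xi$ returns $V(\xi)$ and $J(\xi)$. For $\varepsilon\in(0,1)$, let $Q(n,\varepsilon)$ be the least number of queries with which some randomized algorithm finds an $\varepsilon$-TD fixed point with probability at least $1/2$, for every $V\in\mathcal V_n$.

Such an algorithm can simulate transitions at no cost. The model thus includes target networks, replay, momentum, auxiliary weights and multiple time scales. Our lower bound also allows each query to return all higher derivatives of $V$.

## 3 Designing hard instances for TD-learning

Like Lim and Lee (2023), we design an O.D.E. first and realize it by TD updates afterwards. Our aim is to make its equilibria hard to find. There are three steps.

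- **Step 1.** Show that a multiple of every field $\nabla Z+X\nabla Y-Y\nabla X$, with $X,Y,Z$ smooth and bounded, is a TD update on the given MDP.
- **Step 2.** Construct such a field whose zeros all lie at the end of an exponentially long random curve.
- **Step 3.** Show that an algorithm cannot skip ahead along the curve.

### 3.1 Reducing the TD update to a normal form

**Lemma 3.1.** *Let $N\ge3$ and $\Delta>0$. There is a smooth map $E:[-\frac18,\frac18]^3\to\mathbb R^N$, bounded by $C$ together with its first two derivatives, such that*

$$
\langle ME,dE\rangle=\frac{\Delta}{4\kappa^2}\,(dz+x\,dy-y\,dx). \tag{3}
$$

*Proof.* Since $K$ is skew-symmetric, there are orthonormal $k_1,k_2$ with $Kk_1=\Delta k_2$ and $Kk_2=-\Delta k_1$. Choose a unit vector $k_3$ orthogonal to both. Then $Kk_3$ is orthogonal to all three vectors. Put

$$
k=xk_1+yk_2+lk_3,\qquad E=\frac1{2\kappa}\big(\|M\|M^{-1}k_3+k\big).
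$$

Splitting $M$ into its symmetric and skew-symmetric parts gives

$$
4\kappa^2\langle ME,dE\rangle=d\big(\|M\|l+\tfrac12k^\top Mk\big)+\Delta(x\,dy-y\,dx).
$$

It remains to define $l(x,y,z)$ by

$$
l+\frac{k^\top Mk}{2\|M\|}=\frac{\Delta}{\|M\|}z.
$$

For $|x|,|y|\le\frac18$ and $|l|\le\frac14$, we have $\|k\|^2\le\frac3{32}$. The left side therefore has derivative at least $\frac12$ in $l$, and its range contains $[-\frac15,\frac15]$. The implicit function theorem gives a smooth solution with absolute derivative bounds. ∎

**Remark 3.1.** This is a quantitative instance of Darboux's theorem for contact forms (Geiges, 2008). In control theory, the form in (3) defines the nonholonomic integrator (Brockett, 1982). Its integral around a circle in the $(x,y)$-plane is nonzero. Repeatedly traversing that circle lets a bounded approximator drive the parameter along an arbitrarily long path.

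### 3.2 Hiding the fixed point

Let $n\ge40$ and $0<r\le r_0$, where $r_0$ is a sufficiently small absolute constant. Write points of $\mathbb R^n$ as $p=(t,w)\in\mathbb R\times\mathbb R^{n-1}$.

**The curve.** Fix four mutually orthogonal subspaces $H_0,\dots,H_3\subset\mathbb R^{n-1}$ of dimension $n'=\lfloor(n-1)/4\rfloor$. For an integer $T\ge1$, draw independent $v_0,\dots,v_T$, with $v_i$ uniform on the unit sphere of $H_{i\bmod4}$.

Fix a smooth $B:\mathbb R\to[0,1]$ that vanishes outside $(0,2)$ and has $B'>0$ on $(0,1]$. Put $B_i(\tau)=B(\tau-i)$ for $i\ge1$. Fix also a smooth $B_0:[-1,\infty)\to[-1,2]$ with $B_0(\tau)=\tau$ for $\tau\le1$ and $B_0(\tau)=0$ for $\tau\ge2$. Define

$$
\Gamma(\tau)=\sum_{i=0}^TB_i(\tau)v_i,\qquad \tau\in[-1,T+1].
$$

Its pieces are $\Gamma_0=\Gamma([-1,1])$ and $\Gamma_i=\Gamma([i,i+1])$ for $1\le i\le T$. The first is a straight segment through the origin. For $i\ge1$, the piece $\Gamma_i$ depends only on $v_{i-1}$ and $v_i$. Call the curve *separated* if $\mathrm{dist}(\Gamma_i,\Gamma_j)>4r$ whenever $|i-j|\ge3$.

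**Lemma 3.2.**

1. *For every fixed $w$, $i\ge1$ and $\delta>0$, we have $\mathbb P(\mathrm{dist}(w,\Gamma_i)\le\delta)\le2(C\delta)^{n'-1}$.*
2. *If $T\le r^{-n/20}$, the curve is separated with probability at least $9/10$.*
3. *We have $\|\Gamma\|\le3$, and $\|\Gamma(\tau)\|\ge2r$ for $\tau\ge\frac12$.*
4. *Suppose the curve is separated. Every $w$ at distance less than $2r$ from it has a unique nearest point $\Gamma(\tau(w))$, and $\tau$ is continuous. Put $\nu=w-\Gamma(\tau(w))$. Where $\tau\in(-1,T+1)$, both functions are smooth, and*

$$
\nu\perp\nabla\tau,\qquad \nabla\|\nu\|^2=2\nu,\qquad c\le\|\nabla\tau\|\le C,\qquad \|\nabla^2\tau\|+\|\nabla\nu\|\le C.
$$

The proof is in Appendix A.1.

**The field.** Fix the following smooth functions of one variable.

- $u(q)=\exp(-q/(1-q))$ for $0\le q<1$, and $u(q)=0$ for $q\ge1$.
- $\chi$ takes values in $[0,1]$, vanishes outside $(-\frac34,T+\frac34)$, equals $1$ on $[-\frac12,T+\frac12]$, and is nondecreasing on $\tau\le0$. The shapes of its two ramps do not depend on $T$.
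- $m$ takes values in $[0,3]$, equals $0$ for $\tau\le\frac14$, and equals $3$ for $\tau\ge\frac12$.
- $h$ is even, positive on $(-1,1)$, zero elsewhere, and nondecreasing on $[-1,0]$. Moreover, $h'\ge4$ on $[-\frac23,-\frac13]$.
- $b_+$ equals $1$ on $[-\frac13,0]$ and has support in $(-\frac12,1)$.
- $b_-$ equals $1$ on $[-1,-\frac23]$ and has support in $(-2,-\frac12)$.

For a separated curve, put

$$
q=\|\nu\|^2/r^2,\qquad a=\chi(\tau)u(q),\qquad \sigma=t-m(\tau).
$$

With a large absolute constant $L$, define

$$
\begin{aligned}
Z&=\tfrac12\|p\|^2-a\,h(\sigma),\\
X&=\sqrt L\,a\,\big(b_-(\sigma)+b_+(\sigma)\big)\cos\tau,\\
Y&=\sqrt L\,a\,\big(b_-(\sigma)-b_+(\sigma)\big)\sin\tau.
\end{aligned} \tag{4}
$$

The function $a$ has compact support in the region where $\tau$ is smooth. The terms containing it therefore extend smoothly by zero. Finally, set

$$
G=\nabla Z+X\nabla Y-Y\nabla X,\qquad \mathcal E=\{(t,w):\mathrm{dist}(w,\Gamma_T)\le r\}.
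$$

**Lemma 3.3.** *Suppose the curve is separated. On $\|p\|\le12$, the derivatives of $X,Y,Z$ of order $j=0,1,2$ have norm at most $Cr^{-j}$. Moreover, $G(p)=p$ for $\|p\|\ge6$, and*

$$
\|G(p)\|\ge cr\qquad\text{for all }p\notin\mathcal E.
$$

*Proof sketch.* Consider the flow $\dot p=-G(p)$. The potential $Z$ has a narrow valley above the curve, separated from the plane $t=0$ by a ridge. The pair $(X,Y)$ rotates one way in the valley and the other way on the ridge. This pushes the flow forward along the valley and backward along the ridge. At the start of the curve, the valley passes through the origin and removes the equilibrium there. The full proof is in Appendix A.2.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every MDP with $N\ge3$ and $\Delta>0$, every $n\ge40$ and every $0<\varepsilon\le c\Delta/\kappa^2$,*

$$
Q(n,\varepsilon)\ \ge\ \left(\frac{c\Delta}{\kappa^2\varepsilon}\right)^{n/200}.
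$$

*The bound holds even if $V$ is infinitely differentiable, $V(\xi^*)=v^\pi$ for some $\xi^*$, and queries return derivatives of all orders.*

*Proof.* **The approximator.** Given a separated curve, put

$$
p^*=(0,\Gamma(T+\tfrac12)),\qquad \psi(p)=u(\|p-p^*\|^2/r^2).
$$

For a small absolute constant $\vartheta$, define

$$
V(\xi)=v^\pi+\vartheta r^2\,(1-\psi(p))\,E\big(\vartheta X(p),\vartheta Y(p),\vartheta^2Z(p)\big),\qquad p=12\xi. \tag{5}
$$

By Lemmas 3.1 and 3.3, this is well defined and belongs to $\mathcal V_n$. Also $V(p^*/12)=v^\pi$.

Outside $\mathcal E$ we have $\psi=0$, so (2) and (3) give

$$
F(\xi)=-\frac{3\vartheta^4r^4\Delta}{\kappa^2}\,G(12\xi).
$$

For $\|\xi\|\le\frac12$, this vector has norm at most $\frac12$. For $\|\xi\|\ge\frac12$, it equals $-\alpha\xi$ for some $\alpha\in(0,1)$. The projection is inactive in both cases. Consequently, for an absolute constant $c_0$, the residual is at least $c_0r^5\Delta/\kappa^2$ whenever $12\xi\notin\mathcal E$.

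Choose $r$ so that $c_0r^5\Delta/\kappa^2=2\varepsilon$. The hypothesis on $\varepsilon$ ensures $r\le r_0$. Every $\varepsilon$-TD fixed point then satisfies $12\xi\in\mathcal E$. Take $T=\lfloor r^{-n/20}\rfloor$.

**Locality.** For $1\le j\le T$, let $V^{(j)}$ be the approximator (5) built from $v_0,\dots,v_j$, with $j$ in place of $T$. If that shorter curve is not separated, set $V^{(j)}\equiv v^\pi$.

Suppose the full curve is separated and $12\xi=(t,w)$ satisfies

$$
\mathrm{dist}(w,\Gamma_i)>2r\qquad\text{for all }j\le i\le T. \tag{6}
$$

We claim that $V^{(j)}=V$ near $\xi$. The two curves agree on $[-1,j+1]$, and both bumps $\psi$ vanish near $12\xi$. Consider a point close to $w$. If it is at distance at least $r$ from both curves, then $a=0$ in both constructions. Otherwise it has the same nearest point on both curves, with $\tau<j$, and the formulas (4) agree. This proves the claim.

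**Counting queries.** We use the progress argument familiar from lower bounds in optimization (e.g., Carmon et al., 2020). Consider an algorithm making at most $T/2-1$ queries, and count its output as one more query.

In an auxiliary run, answer the $k$-th query $\xi_k$ using $V^{(2k)}$. Then $\xi_k$ depends only on the algorithm's randomness and $v_0,\dots,v_{2k-2}$. It is independent of each $\Gamma_i$ with $i\ge2k$. By Lemma 3.2(1), the probability that some $\xi_k$ violates (6) with $j=2k$ is at most

$$
2T^2(Cr)^{n'-1}\le C^nr^{3n/20-2}\le\tfrac1{10}.
$$

With probability at least $4/5$, there is no violation and the curve is separated. On this event, locality and induction show that the auxiliary run equals the run on $V$. Its output satisfies (6), so it is not an $\varepsilon$-TD fixed point.

By averaging, some separated curve makes the algorithm fail with probability at least $4/5$. Therefore

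$$
Q(n,\varepsilon)\ge T/2-1\ge r^{-n/40}=\left(\frac{c_0\Delta}{2\kappa^2\varepsilon}\right)^{n/200}.\qquad∎
$$

**Remark 3.2.** The nonlinear MSPBE is $F^\top(J^\top D^\mu J)^\dagger F$, which is at least $\|F\|^2$ on $\mathcal V_n$. Its minimum on our instances is zero. Theorem 3.1 shows that no modification of nonlinear GTD2 or TDC can always bring it below a small constant in subexponential time.

**Remark 3.3.** The proof uses only that $M$ is invertible and nonsymmetric, with $\|M\|\le2$ and $N\ge3$. The mean update of TD($\lambda$) replaces $M$ by $D^\mu(I-P_\lambda)$, where

$$
P_\lambda=(1-\lambda)\gamma P^\pi(I-\gamma\lambda P^\pi)^{-1}
$$

is substochastic. For $\lambda<1$, each of $P_\lambda$ and $\gamma P^\pi$ is a rational function of the other. One is therefore self-adjoint for the $D^\mu$ inner product exactly when the other is. The same MDPs are hard for every $\lambda<1$.

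### 3.3 Recovering the tractable cases

For $\xi\in\mathbb B$, $\alpha\in(0,1]$ and $\xi^+=\Pi(\xi+\alpha H)$, we use two standard inequalities (Beck, 2017, Chapter 10):

$$
\langle H,\xi^+-\xi\rangle\ge\frac{\|\xi^+-\xi\|^2}{\alpha},\qquad
\|\xi^+-\xi\|\ge\alpha\|\Pi(\xi+H)-\xi\|. \tag{7}
$$

The next lemma is a perturbation of Ollivier's (2018) observation.

**Lemma 3.4.** *For every MDP and $\varepsilon>\Delta$, we have $Q(n,\varepsilon)\le1+16/(\varepsilon-\Delta)^2$.*

*Proof.* The function $U=\frac12e^\top Me$ satisfies $|U|\le1$ and has a 4-Lipschitz gradient. Also $\|F+\nabla U\|=\|J^\top Ke\|\le\Delta$.

Run projected gradient descent on $U$ with step-size $\frac14$. If an iterate is not an $\varepsilon$-TD fixed point, its residual for $-\nabla U$ exceeds $\varepsilon-\Delta$. By (7), the step then decreases $U$ by more than $(\varepsilon-\Delta)^2/8$. The total decrease is at most $2$. ∎

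**Lemma 3.5.** *If $N=2$, there is a constant $C_M$, depending only on $M$, such that $Q(n,\varepsilon)\le(2/\varepsilon)^{C_M}$ for all $n$.*

*Proof sketch.* On two states, the TD update is a rescaled gradient of a circle-valued function, defined wherever $e\ne0$. A trajectory can keep descending only by winding around a zero of $e$. Searching the segments from the origin to the iterates then finds a point where $e$ is small. The full proof is in Appendix A.3.

**Theorem 3.2.** *Fix an MDP, a target policy and a sampling distribution.*

1. *If $N\le2$ or $\Delta=0$, then $Q(n,\varepsilon)\le\mathrm{poly}(1/\varepsilon)$, uniformly in $n$.*
2. *Otherwise, there is $\varepsilon_0>0$ such that, for all $n\ge40$ and $\varepsilon\le\varepsilon_0$,*

$$
(1/\varepsilon)^{n/400}\le Q(n,\varepsilon)\le(13/\varepsilon)^n.
$$

*Proof.* The first statement follows from Lemmas 3.4 and 3.5, since $N=1$ implies $\Delta=0$. The lower bound follows from Theorem 3.1 with $\varepsilon_0=(c\Delta/\kappa^2)^2$.

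For the upper bound, $F$ is 4-Lipschitz, so the residual is 6-Lipschitz. The residual vanishes somewhere. It therefore suffices to query an $\varepsilon/6$-net of $\mathbb B$, which needs at most $(1+12/\varepsilon)^n$ points. ∎

### 3.4 Fixing the architecture

So far the MDP has been fixed and the approximator adversarial. We now fix the model

$$
V_s(\xi)=f(\phi(s)^\top\xi),\qquad \|\phi(s)\|\le1,
$$

and take the MDP, the features and $\varepsilon$ as rational inputs.

Assume that $f\in C^5[-1,1]$ and that the numbers $f_k=f^{(k)}(0)$ satisfy $f_1f_2f_4\ne0$. Assume also that $f$, $f'$ and these numbers can be computed to any precision in polynomial time. Softplus, SiLU and GELU satisfy these conditions.

**Theorem 3.3.** *Fix such an $f$ and a rational $\gamma\in(0,1)$. Finding an $\varepsilon$-TD fixed point is PPAD-complete. Hardness holds on-policy, with all transition probabilities in $[\frac1{2N},\frac3{2N}]$, and with the rewards and $1/\varepsilon$ bounded by a polynomial in $N$.*

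The proof is in Appendix A.4. For $\gamma=0$, projected gradient descent solves instances with these bounds in polynomial time.

## 4 Conclusion

We have determined the MDPs on which TD fixed points of smooth approximators can be found efficiently. With bootstrapping and at least three states, reversibility is necessary and sufficient. The stabilization available for linear TD-learning therefore has no efficient counterpart for general smooth models.

These are worst-case results about the TD fixed point. They do not exclude guarantees for restricted architectures, or for other targets such as stationary points of a regression loss. They show that a polynomial guarantee beyond the tractable cases must use such a restriction or change of target.

## Appendix: Omitted proofs

### A.1 Proof of Lemma 3.2

Any four consecutive vectors $v_i$ are orthonormal. Up to an isometry and a shift of the parameter, three consecutive pieces therefore have only finitely many possible shapes, independent of $n$, $T$ and $r$.

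Each shape is an injective immersion. Indeed, for $\tau\in(i,i+1]$ with $i\ge1$, the last nonzero coefficient is $B_i(\tau)$, and its derivative is positive. On $[-1,1]$, the curve is $\tau v_0$.

By compactness, the first three derivatives of $\Gamma$ are bounded by $C$, and there is an absolute $c_1>0$ such that

$$
\|\Gamma'\|\ge c_1,\qquad \|\Gamma(\tau)-\Gamma(\tau')\|\ge c_1|\tau-\tau'|. \tag{8}
$$

The second inequality holds when $\tau$ and $\tau'$ belong to pieces whose indices differ by at most two. We may also assume that $\max(B_{i-1},B_i)\ge c_1$ on $[i,i+1]$ for $i\ge1$. Part 3 follows from this and the bounds on the coefficients.

**Part 1.** Suppose $\mathrm{dist}(w,\Gamma_i)\le\delta$. At a nearest point of $\Gamma_i$, some $j\in\{i-1,i\}$ has coefficient at least $c_1$. Projecting onto $H_{j\bmod4}$ shows that $v_j$ is within $\delta/c_1$ of a fixed line through the origin, namely one containing the projection of $w$.

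A uniform unit vector in $\mathbb R^{n'}$ is within $b\le1$ of such a line with probability

$$
\frac{\int_0^bx^{n'-2}(1-x^2)^{-1/2}\,dx}{\int_0^1x^{n'-2}(1-x^2)^{-1/2}\,dx}\le b^{n'-1},
$$

as the substitution $x=by$ shows. Sum over the two values of $j$.

**Part 2.** If $j\ge i+3$, the pieces $\Gamma_i$ and $\Gamma_j$ are independent. Cover $\Gamma_i$ by $C/r$ balls of radius $r$, and apply Part 1 to their centers with $\delta=5r$. Since $n'\ge n/4-1$, separation fails with probability at most

$$
CT^2r^{-1}(Cr)^{n'-1}\le C^nr^{3n/20-3}\le(Cr^{3/40})^n\le\tfrac1{10}.
$$

**Part 4.** By separation and (8), all parameters with $\|w-\Gamma(\tau)\|<2r$ lie within $4r/c_1$ of one another. On the interval they span, the function $\frac12\|w-\Gamma(\tau)\|^2$ has second derivative

$$
\|\Gamma'\|^2-\langle w-\Gamma,\Gamma''\rangle\ge c_1^2-Cr\ge c_1^2/2.
$$

Its minimizer is thus unique, and is continuous in $w$ by compactness. An interior minimizer satisfies $\langle\nu,\Gamma'\rangle=0$. The implicit function theorem gives smoothness, together with

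$$
\nabla\tau=\frac{\Gamma'}{\|\Gamma'\|^2-\langle\nu,\Gamma''\rangle},\qquad \nabla\nu=I-\Gamma'(\nabla\tau)^\top.
$$

The stated identities and bounds follow, using one more differentiation for $\nabla^2\tau$. ∎

### A.2 Proof of Lemma 3.3

Lemma 3.2 gives $\|\nabla q\|\le C/r$ and $\|\nabla^2q\|\le C/r^2$. The derivative bounds follow from the chain rule. The terms containing $a$ are supported in $|t|\le4$ and $\|w\|\le4$, so $G(p)=p$ for $\|p\|\ge6$.

Put $\beta=b_+^2-b_-^2$. Since $b_+$ and $b_-$ have disjoint supports,

$$
X\nabla Y-Y\nabla X=-La^2\beta(\sigma)\nabla\tau.
$$

The components of $G$ are therefore

$$
G_t=t-a\,h'(\sigma),\qquad
G_w=w+\frac2{r^2}\chi(\tau)|u'(q)|h(\sigma)\,\nu+g\,\nabla\tau, \tag{9}
$$

where

$$
g=-\chi'(\tau)u(q)h(\sigma)+a\,m'(\tau)h'(\sigma)-La^2\beta(\sigma).
$$

We will twice use the following property of the profiles:

$$
\sigma\in[-1,0]\ \text{ and }\ h'(\sigma)<4\quad\Longrightarrow\quad|\beta(\sigma)|=1. \tag{10}
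$$

Let $p\notin\mathcal E$. If $w$ is at distance at least $r$ from the curve, then $G=p$, and $\|w\|\ge r$ because the curve contains the origin. If the distance is smaller and $\tau\le-\frac34$, then again $G=p$ and $\|w\|\ge r$. Two cases remain, both with $q<1$.

**Case 1: $-\frac34\le\tau\le\frac12$.** Here $w=\tau v_0+\nu$ and $\nabla\tau=v_0$. After this substitution, the coefficient of $\nu$ in (9) is at least one. Hence

$$
\|G\|\ge r\max\{|G_t|,\ |\tau+g|,\ \sqrt q\}. \tag{11}
$$

The maximum is a continuous function of $(t,\tau,q)$ that does not depend on $r$, $n$ or $T$. We show that it never vanishes if $L>1+\|m'\|_\infty\|h'\|_\infty$. Suppose that $q=0$ and $G_t=0$.

If $\tau\le\frac14$, then $m=m'=0$. Since $t\,h'(t)\le0$, the equation $G_t=0$ forces $t=0$. Thus

$$
\tau+g=\tau-\chi'(\tau)h(0)-L\chi(\tau)^2.
$$

This is negative for $\tau<0$, because $\chi'\ge0$ there. For $0\le\tau\le\frac14$, it equals $\tau-L<0$.

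If $\tau\ge\frac14$, then $a=1$ and $h'(\sigma)=\sigma+m(\tau)$. There are three possibilities.

- If $\sigma>0$, the left side is nonpositive and the right side is positive, which is impossible.
- If $-1\le\sigma\le0$, then $h'(\sigma)\le3$. By (10), $|\tau+g|\ge L-\frac12-\|m'\|_\infty\|h'\|_\infty>0$.
- If $\sigma<-1$, then $h'(\sigma)=0$ and $\beta(\sigma)\le0$. Hence $\tau+g\ge\tau>0$.

By compactness, the maximum in (11) is at least $c$ on $|t|\le5$, $\tau\in[-\frac34,\frac12]$ and $q\in[0,1]$. For $|t|>5$, we have $G_t=t$.

**Case 2: $\frac12\le\tau\le T$.** Here $\chi=1$ and $\sigma=t-3$. If $t\le1$, then $G=p$, and $\|w\|\ge r$ by Lemma 3.2(3). If $|G_t|>\frac12$, there is nothing to prove.

Otherwise $u(q)h'(\sigma)\ge t-\frac12\ge\frac12$. Thus $(\sigma,q)$ belongs to the compact set

$$
\mathcal K=\{(\sigma,q)\in[-1,0]\times[0,1]:\ |\sigma+3-u(q)h'(\sigma)|\le\tfrac12\}.
$$

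On $\mathcal K$ we have $uh'\ge\frac32$, so $q<1$, $h(\sigma)>0$ and $u'(q)\ne0$. Consider

$$
\max\{h(\sigma)|u'(q)|\sqrt q,\ \ u(q)^2|\beta(\sigma)|\}.
$$

The first entry is positive on $\mathcal K$ when $q>0$. When $q=0$, we have $h'(\sigma)\le\frac72$, and the second entry equals one by (10). The maximum therefore has a lower bound $c_*>0$ on $\mathcal K$, independent of $r$ and $L$.

The last two vectors in the formula for $G_w$ are orthogonal, and $\|w\|\le4$. Hence

$$
\|G_w\|\ge c_*\min\{2/r,\ L\|\nabla\tau\|\}-4\ge1,
$$

provided $L$ is large enough and $r_0$ is small enough. ∎

### A.3 Proof of Lemma 3.5

By Lemma 3.4, we may assume $\Delta>0$. In this proof, $C_M$ may change between occurrences.

**An integrating factor.** Let $\Omega$ be a rotation through a right angle, and put $A=\Omega M$. Since $M$ is not symmetric, the direction of rotation can be chosen so that $\mathrm{tr}A<0$. Also $\det A=\det M>0$, because the eigenvalues of a $2\times2$ stochastic matrix lie in $[-1,1]$. Thus $A$ is Hurwitz.

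Take a level ellipse of a quadratic Lyapunov function for $A$. Every nonzero orbit of $\dot e=Ae$ crosses it exactly once, and transversally. With a fixed sign, we have the identity

$$
\langle Me,y\rangle=\pm\det(Ae,y).
$$

We can therefore parametrize the ellipse by a periodic function $\ell(\theta)$ with $\langle M\ell,\ell'\rangle=1$. The map $(t,\theta)\mapsto\exp(tA)\ell(\theta)$ is a diffeomorphism from a cylinder onto $\mathbb R^2\setminus\{0\}$. In these coordinates, the same identity gives

$$
\langle Me,de\rangle=g\,d\theta,\qquad g=\exp(t\,\mathrm{tr}A)>0. \tag{12}
$$

On the annulus $\varepsilon/8\le\|e\|\le1$, the Lyapunov function gives $|t|\le C_M\log(2/\varepsilon)$. The Jacobian of the coordinate map is $\exp(tA)[A\ell,\ell']$, whose inverse has norm at most $C_M\exp(\|A\||t|)$. Hence $g$, $1/g$ and $\|\nabla g\|$ are at most $(2/\varepsilon)^{C_M}$ on the annulus.

**A potential.** If $e(0)=0$, the origin is a fixed point. Otherwise, let $\mathcal U$ be the set of $\xi\in\mathbb B$ such that $e$ has no zero on the segment $[0,\xi]$. This set is relatively open and star-shaped. The circle-valued function $\theta\circ e$ therefore lifts to a real function $\Phi$ on $\mathcal U$. After subtracting a constant, (2) and (12) give

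$$
\Phi(0)=0,\qquad \nabla\Phi=-F/g(e).
$$

**The algorithm.** Start at $\xi_0=0$ and iterate $\xi_{k+1}=\Pi(\xi_k+\alpha F(\xi_k))$. Before each step, query a grid on $[0,\xi_k]$ with spacing at most $\varepsilon/4$, including both endpoints. Stop if any grid point is an $\varepsilon$-TD fixed point.

Suppose the algorithm does not stop at step $k$. The residual is at most $2\|e\|$, so $\|e\|>\varepsilon/2$ on the grid. Since $e$ is 1-Lipschitz, $\|e\|\ge\varepsilon/8$ on $[0,\xi]$ for every $\xi\in\mathbb B$ within $\varepsilon/4$ of $\xi_k$.

This convex neighborhood lies in $\mathcal U$. On it, $|\Phi|\le\Lambda$, $g(e)\le\Lambda$, and $\nabla\Phi$ is $\Lambda$-Lipschitz, for some $\Lambda=(2/\varepsilon)^{C_M}\ge8/\varepsilon$.

Choose $\alpha=\Lambda^{-2}$. Since $\|F\|\le2$, the next iterate lies in the neighborhood. By (7),

$$
\Phi(\xi_k)-\Phi(\xi_{k+1})\ge\left(\frac1{\alpha\Lambda}-\frac\Lambda2\right)\|\xi_{k+1}-\xi_k\|^2\ge\frac{\varepsilon^2}{2\Lambda^3}.
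$$

The algorithm thus stops within $1+2\Lambda^4/\varepsilon^2$ rounds, each using $O(1/\varepsilon)$ queries. ∎

### A.4 Proof of Theorem 3.3

The map $\xi\mapsto\Pi(\xi+F(\xi))$ can be computed to any precision in polynomial time and has a Lipschitz bound of polynomial bit length. Finding an approximate fixed point of such a map is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010).

For hardness, we reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance consists of nodes and gates, with every node the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$, subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

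**A cubic system.** Give each node $a$ two variables and two equations,

$$
y_a^3=\ell_a(x),\qquad x_a^3=y_a.
$$

For a NOR gate with inputs $u,v$, use $\ell_a=-(x_u+x_v+1)/3$. For a PURIFY gate with input $u$, use $(2x_u-1)/3$ and $(2x_u+1)/3$ for its outputs.

With $z=(x,y)\in\mathbb R^n$ and coordinatewise cubes, the system reads

$$
H(z):=b+Wz-z^3=0,\qquad |b_i|+\sum_j|W_{ij}|\le1.
$$

Suppose $\|H(z)\|_\infty\le0.01$. Then $\|z\|_\infty^3\le\max(1,\|z\|_\infty)+0.01$, so $\|z\|_\infty\le1.01$. Assign the value $1$ if $x_a\ge0.8$, the value $0$ if $x_a\le-0.8$, and $\bot$ otherwise.

If $\ell_a\ge0.2$, then $y_a\ge0.57$ and $x_a^3\ge0.56$, so node $a$ receives $1$. Symmetrically, it receives $0$ if $\ell_a\le-0.2$.

For a NOR gate, two inputs equal to $0$ give $\ell_a\ge0.2$, and an input equal to $1$ gives $\ell_a\le-0.26$. For a PURIFY gate, the two affine functions differ by $\frac23$, so one has magnitude at least $\frac13$. If $|x_u|\ge0.8$, both have the sign of $x_u$ and magnitude at least $0.2$. The assignment therefore solves the circuit.

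**The MDP.** Use $N=4n$ states $(i,j)$, with $1\le i\le n$ and $j\in\{\pm1,\pm2\}$, and a single action. Set

$$
P^\pi\big((i,j),(i',j')\big)=\frac1N\left(1+\frac{jj'W_{ii'}}8\right).
$$

This matrix is doubly stochastic and has entries in the stated range. Its stationary distribution is uniform.

Let $\eta$ be a small inverse polynomial in $n$, and let $\phi(i,j)$ be $4n\eta j$ times the $i$-th coordinate vector. With $z=4n\xi$, we have $V_{(i,j)}=f(j\eta z_i)$. Below, $O(\cdot)$ hides factors polynomial in $n$ and independent of $\eta$, uniformly over $\xi\in\mathbb B$.

Put $\Lambda=25\gamma f_1^2/(2N)$. Give state $(i,j)$ the reward $(1-\gamma)f_0+R_{ij}$, where the sums $S_k=\sum_jj^kR_{ij}$ are prescribed by

$$
S_1=\frac{\eta\Lambda b_i}{f_1},\qquad S_2=\frac{10f_1^2}{f_2},\qquad S_3=0,\qquad S_4=-\frac{6\Lambda}{f_4\eta^2}.
$$

For each $i$, this is an invertible Vandermonde system, and its solution satisfies $R_{ij}=O(\eta^{-2})$.

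Since $\sum_jj=0$ and $\sum_jj^2=10$, the expected TD error at $(i,j)$ is

$$
\delta_{ij}=R_{ij}+f_1\eta j\left(\frac{5\gamma}{4N}(Wz)_i-z_i\right)+O(\eta^2).
$$

Moreover, $F_i=\eta\sum_jj\,\delta_{ij}f'(j\eta z_i)$. Taylor's theorem now gives

$$
\begin{aligned}
F_i&=\sum_{k=1}^4\frac{f_k\eta^kS_k}{(k-1)!}z_i^{k-1}+\eta^2\big(\Lambda(Wz)_i-10f_1^2z_i\big)+O(\eta^3)\\
&=\Lambda\eta^2\big(H_i(z)+O(\eta)\big).
\end{aligned}
$$

Rounding the rewards to rationals with error at most $\eta^2$ preserves this estimate. For a sufficiently small inverse polynomial $\eta$, we obtain

$$
F(\xi)=\Lambda\eta^2\widetilde H(z),\qquad \|\widetilde H(z)-H(z)\|\le0.005.
$$

**The projection.** We have $\|b\|,\|W\|\le\sqrt n$ and $\sum_iz_i^4\ge\|z\|^4/n$. If $\|\xi\|\ge\frac12$, then $\|z\|\ge2n$, and so

$$
\langle z,\widetilde H(z)\rangle\le(3\sqrt n-4n)\|z\|^2\le-\|z\|^2.
$$

Thus $\langle\xi,F\rangle\le-n\Lambda\eta^2$, whereas $\|F\|^2=O(\eta^4)$. For small $\eta$, this gives $\|\xi+F\|\le\|\xi\|$. If $\|\xi\|\le\frac12$, then $\|F\|\le\frac12$ for small $\eta$. The projection is never active.

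Finally, choose a rational $\varepsilon\in[\Lambda\eta^2/400,\Lambda\eta^2/200]$. Every $\varepsilon$-TD fixed point satisfies $\|H(4n\xi)\|\le0.01$, and hence yields a solution of the circuit. ∎
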